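# Controllability of the transport equation with an arbitrarily small localized vector field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a crowd transported by a smooth vector field on a closed connected manifold of dimension at least two. The control is a second vector field, which vanishes outside a fixed open set $\omega$, and the final time is free.

Suppose that every uncontrolled trajectory meets $\omega$. We prove that controls of arbitrarily small Lipschitz norm steer every absolutely continuous measure arbitrarily close to every target if and only if the drift has no trapping region. This is also the condition for steering a single agent. When it holds, the controlled flows approximate every Borel map in measure.

For a divergence-free drift and a connected $\omega$, the exact condition is that almost every trajectory meets $\omega$. In the first setting, controllability persists under nonlocal interactions whose $C^2$ norm is small compared with the bound on the control. An example shows that the Lipschitz norm cannot be replaced by any $C^{1,\alpha}$ norm.

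## I. Introduction

A crowd can usually be influenced only in part of the space, and only weakly. A sign or a speed limit changes velocities slightly, and it acts on neighbouring agents in nearly the same way. This article asks what can be achieved under both restrictions.

At the **microscopic** level, the answer for one agent is classical. Small controls suffice when the drift is recurrent, by theorems of Lobry [21] and Bonnard [9]; see [20] for unbounded domains. The sharp notion is Conley's chain recurrence [11], [12]. At the **macroscopic** level, the state is a measure and this argument breaks down. For example, a mixing flow drives every density to equilibrium, so the crowd does not return near its initial state, although almost every agent does.

Duprez, Morancey and Rossi [15], [16] proved approximate controllability of the transport equation by a localized Lipschitz vector field, and they studied the minimal time in [15], [17]. Their controls stop the crowd inside the control region and rearrange it there. The amplitude is thus comparable to that of the drift, and the Lipschitz constant is not bounded as the error tends to zero. Pogodaev and Rossi [24] proved stabilization around trajectories for nonlocal equations. They also observed that, under a fixed Lipschitz bound, the set reachable in bounded time is compact and nowhere dense. Results on groups of diffeomorphisms concern driftless systems [2], or particular drifts with no a priori bound on the control [3], [19]. We know of no earlier criterion for global controllability with a general drift under a prescribed Lipschitz bound.

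Let $M$ be a compact connected Riemannian manifold without boundary, of dimension $d\ge2$, with normalized volume $m$. Let $v$ be a smooth vector field and $\omega\subset M$ a nonempty open set. We consider

$$\partial_t\mu+\nabla\cdot((v+u)\mu)=0,\qquad \mu(0)=\mu^0. \tag{1}$$

For $\delta>0$, let $\mathcal U_\delta$ be the set of vector fields $u$, measurable in time and Lipschitz in space, such that

$$u(t,\cdot)=0\ \text{ outside }\omega,\qquad \|u(t,\cdot)\|_\infty+\|\nabla u(t,\cdot)\|_\infty\le\delta\quad\text{for all }t.$$

We write $\Phi^w_t$ for the flow of a field $w$, and $W_1$ for the Wasserstein distance on the set $\mathcal P(M)$ of probability measures. The first condition below is that of [15], for measures of full support.

**Condition 1 (Geometrical condition).** For each $x\in M$ there is $t>0$ with $\Phi^v_t(x)\in\omega$.

**Condition 2 (No trapping region).** No open set $U$ with $\emptyset\ne U\ne M$ satisfies $\Phi^v_t(\overline U)\subset U$ for some $t>0$.

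*Remark 1.* Condition 2 says that $v$ is chain recurrent. It holds for all divergence-free fields, but it does not require recurrent points to be dense.

**Theorem 1.** *Assume Condition 1. The following are equivalent.*

*(a) Condition 2 holds.*

*(b) For all $\delta>0$ and $x,y\in M$, there are $T>0$ and $u\in\mathcal U_\delta$ with $\Phi_T^{v+u}(x)=y$.*

*(c) For all $\delta>0$ and $k\ge1$, any $k$-tuple of distinct points is sent to any other by some $\Phi_T^{v+u}$ with $u\in\mathcal U_\delta$.*

*(d) For all $\delta,\varepsilon>0$ and $\mu^0,\mu^1\in\mathcal P(M)$ with $\mu^0$ absolutely continuous, there are $T>0$ and $u\in\mathcal U_\delta$ such that the solution of (1) satisfies $W_1(\mu(T),\mu^1)\le\varepsilon$.*

*(e) For all $\delta,\varepsilon>0$ and each Borel map $F:M\to M$, there are $T>0$ and $u\in\mathcal U_\delta$ such that*
$$\int_M\operatorname{dist}\big(\Phi_T^{v+u}(x),F(x)\big)\,dm(x)\le\varepsilon .$$

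The equivalence of (a) and (b) is essentially classical. The new fact is that the same condition governs the whole crowd, even when each agent is assigned its own destination. For $v=0$ and $\omega=M$, (e) is an approximation theorem of the type proved by Brenier and Gangbo [10].

For incompressible drifts, we determine exactly which connected control regions suffice.

**Theorem 2.** *Assume that $\nabla\cdot v=0$ and that $\omega$ is connected. Condition 1 is not assumed. Then each of (d) and (e) holds if and only if $\Omega:=\bigcup_{t\in\mathbb R}\Phi_t^v(\omega)$ has full volume.*

In particular, any ball suffices for an ergodic incompressible flow.

We next add interactions, as proposed in [15]:

$$\partial_t\mu+\nabla\cdot((v+w[\mu]+u)\mu)=0,\qquad\mu(0)=\mu^0. \tag{2}$$

Here each $w[\mu]$ is a $C^2$ vector field, and $\mu\mapsto w[\mu]$ is Lipschitz from $W_1$ to the uniform norm.

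**Theorem 3.** *Assume Conditions 1 and 2. There is $c>0$, depending only on $M$, $v$ and $\omega$, with the following property. If $0<\delta\le1$ and $\sup_\mu\|w[\mu]\|_{C^2}\le c\delta$, then controls in $\mathcal U_\delta$ steer (2), in free time, from any absolutely continuous $\mu^0$ arbitrarily close to any $\mu^1$.*

Finally, the Lipschitz norm is the threshold in the Hölder scale.

**Theorem 4.** *There exist $M$ of dimension three, a divergence-free $v$ and $\delta>0$ such that the following holds with $\omega=M$. For all $\alpha\in(0,1]$ and $R>0$ there is $\varepsilon>0$ such that, if $u\in\mathcal U_\delta$ and $\sup_t\|u(t,\cdot)\|_{C^{1,\alpha}}\le R$, then the solution of (1) with $\mu^0=m$ stays forever at $W_1$-distance at least $\varepsilon$ from every Dirac mass.*

Section II collects tools and reduces the problem to compositions of diffeomorphisms. Theorem 1 is proved in Section III, and Theorems 2 and 3 in Section IV. Section V contains the example of Theorem 4.

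## II. The continuity equation and small perturbations of the flow

Systems (1) and (2) have unique solutions, obtained by pushing $\mu^0$ forward along the flow of the total velocity (see e.g. [23]). For Borel maps $\phi$ and $F$,

$$W_1(\phi\#\mu,F\#\mu)\le\int\operatorname{dist}(\phi,F)\,d\mu. \tag{3}$$

We give the smooth diffeomorphisms of $M$ the $C^1$ topology, for which they form a topological group. For a vector field $\zeta$, set $\operatorname{Exp}\zeta(x):=\exp_x\zeta(x)$. For small $r$, the sets
$$\mathcal N_r:=\{\operatorname{Exp}\zeta:\ \zeta\text{ smooth},\ \|\zeta\|_{C^1}<r\}$$
form a basis of connected open neighbourhoods of the identity. Their elements are uniformly bi-Lipschitz.

The following standard perturbations are obtained with a cutoff function (compare Franks [18]).

**Property 1.** *(i) For each neighbourhood $\mathcal N$ of the identity there is $\kappa\in(0,\frac12)$ such that:*

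- *if $0<\rho\le1$ and $\operatorname{dist}(x,y)\le\kappa\rho$, some $h\in\mathcal N$ supported in $B(x,\rho)$ sends $x$ to $y$;*
- *each endomorphism $L$ of $T_xM$ with $\|L-I\|\le\kappa$ is the differential at $x$ of some $h\in\mathcal N$ fixing $x$.*

*(ii) Let a diffeomorphism $g$ fix the origin of a chart, and let $\mathcal W$ be a neighbourhood of $g$. For each matrix $A$ close enough to $Dg(0)$ and each small $\rho$, some element of $\mathcal W$ equals $A$ on $\{|x|\le\rho\}$ and equals $g$ outside $\{|x|\le2\rho\}$.*

We also use Bogovskii's theorem [6] and Lipschitz truncation [1], [13].

**Property 2.** *Let $Q=(0,1)^d$. There is $C=C(d)$ such that:*

*(i) each $b\in L^2(Q)$ of mean zero is the divergence of some $Y\in H^1_0(Q;\mathbb R^d)$ with $\|\nabla Y\|_2\le C\|b\|_2$;*

*(ii) for $Y\in H_0^1(Q;\mathbb R^d)$ and $\lambda>0$, there is a Lipschitz field $Y_\lambda$ vanishing on $\partial Q$, with $\|\nabla Y_\lambda\|_\infty\le C\lambda$ and $|\{Y_\lambda\ne Y\}|\le C\lambda^{-2}\|\nabla Y\|_2^2$.*

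Under Condition 1, compactness gives $\tau>0$ such that every trajectory of $v$ meets $\omega$ during $(0,\tau)$. The next result then removes the localization. The field $e$ is needed only for Theorem 3.

**Proposition 1.** *Assume Condition 1 and take $\tau$ as above. There are $C_0,r_0>0$ with the following property. Let $r\le r_0$ and $g\in\Phi^v_\tau\circ\mathcal N_r$, and let $e$ be a continuous time-dependent field with $\sup_t\|e(t)\|_{C^2}\le r$. Then there is $u\in\mathcal U_{C_0r}$ with $\Phi_\tau^{v+e+u}=g$. For fixed $g$, this flow depends continuously on $e$, for uniform convergence on $[0,\tau]\times M$.*

*Proof.* A partition of unity gives a smooth $\chi\ge0$, compactly supported in
$$\{(t,x):0<t<\tau,\ \Phi^v_t(x)\in\omega\},$$
with $\int_0^\tau\chi(t,x)\,dt=1$ for all $x$. Put $\vartheta(t,x):=\int_0^t\chi(s,x)\,ds$.

Let $\Psi_t:=\Phi_t^{v+e}$. By Gronwall's lemma, the maps $\Psi_t^{\pm1}$ are bounded in $C^2$ and are $O(r)$-close to $\Phi^v_{\pm t}$ in $C^1$. Hence $\Psi_\tau^{-1}\circ g=\operatorname{Exp}\zeta$ with $\|\zeta\|_{C^1}=O(r)$.

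The isotopy $h_t:=\operatorname{Exp}(\vartheta(t,\cdot)\zeta)$ is generated by $b_t:=\partial_th_t\circ h_t^{-1}$, and $\|b_t\|_{C^1}=O(r)$. Thus $\Psi_t\circ h_t$ ends at $g$ and is the flow of $v+e+u$, where
$$u(t):=(\Psi_t)_*b_t,\qquad\|u(t)\|_{C^1}=O(r).$$

The field $u(t)$ vanishes at $\Psi_t(h_t(x))$ unless $(t,x)\in\operatorname{supp}\chi$. In that case the point is $O(r)$-close to $\Phi_t^v(x)$, which lies in a fixed compact subset of $\omega$. So $u$ vanishes outside $\omega$ if $r_0$ is small.

Finally, uniform convergence of $e$ implies that of $\Psi^{\pm1}$, hence that of $\zeta$ and $h$. ∎

## III. Proof of Theorem 1

The proof has three steps. We first control finitely many agents (Proposition 2). We then deliver a fixed fraction of each of arbitrarily many groups of agents (Proposition 3). Finally, we show that any such fraction can be increased, by acting earlier and at a smaller scale (Proposition 4).

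Until the end of Subsection C, we assume Condition 2. We fix $\tau>0$, set $f:=\Phi^v_\tau$, and let $\mathcal V$ be **any** open neighbourhood of $f$. The set $\mathcal V^n$ of compositions of $n$ elements of $\mathcal V$ is open, and so is the semigroup
$$\mathcal S:=\bigcup_{n\ge1}\mathcal V^n .$$
Choose $\mathcal N=\mathcal N_r$ so small that, with $\mathcal V':=f\circ\mathcal N$, both $\mathcal N\circ\mathcal V'$ and $\mathcal V'\circ\mathcal N$ lie in $\mathcal V$. Let $\kappa$ be the constant of Property 1 for $\mathcal N$.

An *$\eta$-chain* is a finite sequence of at least two points with $\operatorname{dist}(f(z_l),z_{l+1})<\eta$. The endpoints of the $\eta$-chains starting at a given point form a nonempty open set $U$ with $f(\overline U)\subset U$. By Condition 2, any two points are therefore joined by an $\eta$-chain.

Condition 2 also holds for $-v$, as one sees by replacing $U$ with $M\setminus\overline U$. Hence our statements about $\mathcal S$ apply to $\mathcal S^{-1}$ as well.

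### A. Finitely many agents

We begin with what can be done near a fixed point. In a chart centred there, $E^s\oplus E^c\oplus E^u$ denotes the splitting given by the eigenvalues of the differential of modulus $<1$, $=1$ and $>1$. We write $x=x^s+x^c+x^u$.

**Lemma 1.** *Let $g\in\mathcal S$ fix the origin of a chart. There are Euclidean norms on $E^s,E^c,E^u$, a radius $R>0$, and a linear map $A$ which contracts $E^s$, is an isometry of $E^c$ and expands $E^u$, such that the following holds. Here $D_R:=\{\max(|x^s|,|x^c|,|x^u|)<R\}$.*

*(i) Some $g_0\in\mathcal S$ equals $A$ on $D_R$.*

*(ii) Let $\psi$ be the endpoint of a smooth isotopy of $E^c$ that starts at the identity and is compactly supported in $E^c\cap D_R$. For each large $n$ there is $\phi_n\in\mathcal S$ with*
$$\phi_n(x)=A^n(x^s+\psi(x^c)+x^u)$$
*whenever $x\in D_{R/2}$ and $|A^nx^u|<R/2$.*

*(iii) $A^n|_{E^c}\to I$ along a sequence $n\to\infty$.*

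*Proof.* Write $Dg(0)|_{E^c}$ as a direct sum of companion matrices. A real polynomial with all roots on the unit circle is a limit of real polynomials with simple roots on that circle. So an arbitrarily small change makes $Dg(0)|_{E^c}$ diagonalizable over $\mathbb C$ with eigenvalues of modulus one. It is then an isometry for some Euclidean norm. This defines $A$ and gives (iii). Item (i) follows from Property 1(ii), since $\mathcal S$ is open.

For (ii), cut the isotopy into $n$ pieces, so that $\psi=\psi_n\circ\dots\circ\psi_1$ with $\|\psi_l-\mathrm{id}\|_{C^1}=O(1/n)$. Let $\xi$ be a cutoff supported in $D_R$ and equal to $1$ on $D_{R/2}$. Set
$$h_l(x):=x+\xi(x^s+x^u)\big(A^{l-1}\psi_l(A^{1-l}x^c)-x^c\big).$$
Since $A$ is an isometry of $E^c$, we have $\|h_l-\mathrm{id}\|_{C^1}=O(1/n)$. Thus $g_0\circ h_l\in\mathcal S$ for large $n$, and $\phi_n:=(g_0\circ h_n)\circ\dots\circ(g_0\circ h_1)$ has the required form. ∎

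**Proposition 2.** *For each $k$, any ordered $k$-tuple of distinct points is sent to any other by an element of $\mathcal S$.*

One cannot simply give each agent its own chain, because two agents that come very close can no longer jump independently.

*Proof.* We first treat unordered sets of $k$ points. Write $X\rightsquigarrow Y$ if $\phi(X)=Y$ for some $\phi\in\mathcal S$. This relation is transitive. It is open in $(X,Y)$, by Property 1(i) and the openness of $\mathcal S$. Consequently:

$(\ast)$ If $X\rightsquigarrow X$ for every $X$ in a connected family, then $X\rightsquigarrow Y$ for all $X,Y$ in that family.

Indeed, mutual reachability is then an equivalence relation with open classes.

**Case 1: $v$ has no zero.** Let $K$ be a minimal compact invariant set of the flow. By Birkhoff's theorem it contains a point $p$ that is recurrent for $f$. Let $Z$ be the orbit of $p$ under the flow. It is an injectively immersed line or a circle, so its $k$-point subsets form a connected family.

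If $f^{n_i}(p)\to p$, then $f^{n_i}\to\mathrm{id}$ pointwise on $Z$. For $X\subset Z$ we therefore have $f^{n_i-1}(X)\to f^{-1}(X)$. Since $f^{-1}(X)\rightsquigarrow X$, openness gives $X\rightsquigarrow X$. By $(\ast)$, all $k$-point subsets of $Z$ are mutually reachable. By time reversal, it remains to show that every set can be sent into $Z$.

Distinct points $z$ and $\Phi^v_s(z)$ of $Z$ stay uniformly apart under iteration. Indeed, the fixed points of $\Phi_s^v$ in $K$ form a proper closed invariant subset, which must be empty.

Suppose that $x_1,\dots,x_j\in Z$ and that $z$ is another point of the set. We send these $j+1$ points into $Z$, ignoring the others. If $j=0$, we follow a fine chain from $z$ to $p$.

If $j\ge1$, choose $x_i'\in Z$ close to $x_i$, so that the $2j$ points are distinct and some $g'\in\mathcal V$ satisfies $g'(x_i)=f(x_i')$ and $g'(z)=f(z)$. Put
$$L_n:=f^n\{x_1,\dots,x_j\},\qquad L_n':=f^n\{x_1',\dots,x_j'\}.$$
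Let $\beta\in(0,1]$ be a lower bound, for all $n$, on the mutual distances in $L_n\cup L_n'$. Set $\rho:=\kappa\beta/2$ and $\eta:=\kappa\rho/2$.

Take an $\eta$-chain $z_1=f(z),\dots,z_N=p$. Let $n$ be the first index with $\operatorname{dist}(z_n,L_n\cup L_n')\le\rho$, or $n=N$ if there is none. The point $z_n$ is within $\rho$ of at most one of $L_n$ and $L_n'$. By using $f$ or $g'$ as the first map, we can place the $j$ agents on either family. We may therefore assume that they follow $L_l$, and that $\operatorname{dist}(z_l,L_l)>\rho$ for all $l\le n$.

By Property 1(i), each jump up to $z_n$ is realized by a map $h\circ f\in\mathcal V$, where $h$ does not move these agents. If $z_n=p$, we are done. Otherwise $z_n$ is within $\rho$ of a point $y\in L'_n$, and at distance at least $\beta/2$ from $L_n$. Choose $h\in\mathcal N$ fixing $L_n$ with $h(z_n)=y$, and apply $f\circ h$.

**Case 2: $v$ has a zero.** Take a chart centred at this zero, with the splitting of $Df(0)$.

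*Step 1: every set can be sent into $E^s\oplus E^c$, arbitrarily close to $0$.*

Choose $\lambda<1$ close to $1$, so that $A_1:=\lambda Df(0)$ has stable space $E^s\oplus E^c$ and unstable space $E^u$. In this step, $D_\rho$ denotes the ball for a norm $\max(|x^s+x^c|,|x^u|)$ adapted to $A_1$. By Property 1(ii), for each small $\rho$ there is $g_\rho\in\mathcal V'$ equal to $A_1$ on $D_\rho$ and to $f$ outside $D_{C\rho}$.

By Property 1(i), there is $\epsilon>0$ such that the following holds for all small $\sigma$. If $y'\notin D_\sigma$ and $\operatorname{dist}(y,y')\le\epsilon\sigma$, then some $h\in\mathcal N$ sends $y$ to $y'$ and is the identity on $D_{\sigma/2}$.

Fix a small $R$, and call the points of $(E^s\oplus E^c)\cap D_R$ *parked*. We show how to park one more point $z$ of the set. Choose, in this order, a large integer $L$, a small $\sigma$, and $\eta,\rho$ much smaller than $\sigma$.

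Under iteration of $g_R$, parked points stay parked and tend to $0$. If the orbit of $z$ eventually remains in $D_R$, it is eventually parked. Otherwise we stop at a time when the parked points lie in $D_\rho$ and $z\notin D_R$.

Take an $\eta$-chain from $z_0=z$ to $0$, and let $z_n$ be its first point in $D_\sigma$. Following the chain backward from $z_n$, we get $n>L$ and
$$y:=z_{n-L}=Df(0)^{-L}z_n+O_L(\sigma^2+\eta).$$
Thus $\sigma\le|y|<R$, and
$$|y^u|\le\|Df(0)^{-L}|_{E^u}\|\,\sigma+O_L(\sigma^2+\eta).$$
Our choices make the right-hand side an arbitrarily small fraction of $\sigma$. Replacing $y$ by $y-y^u$, we obtain an $\epsilon\sigma$-chain from $z$ to a parked point, lying outside $D_\sigma$. Each of its steps is realized by a map $h\circ g_\rho\in\mathcal V$ with $h=\mathrm{id}$ on $D_{\sigma/2}$. These maps keep the previously parked points parked in $D_\rho$.

*Step 2: connection.* Apply Lemma 1 to $f$, and now use its notation. Given $X_0$ and $Y_0$, Step 1 and its time reversal provide
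$$X_0\rightsquigarrow\{x_i\}\subset(E^s\oplus E^c)\cap D_{R/4},\qquad (E^c\oplus E^u)\cap D_{R/4}\supset\{y_i\}\rightsquigarrow Y_0 .$$
If $E^c\neq0$, openness allows us to assume that the $x_i^c$ are distinct, and likewise the $y_i^c$. After renumbering, there is $\psi$ as in Lemma 1 with $\psi(x_i^c)=y_i^c$. If $E^c=0$, this is trivial. Along the sequence of Lemma 1(iii),
$$x_i+A^{-n}y_i^u\to x_i,\qquad\phi_n(x_i+A^{-n}y_i^u)=A^nx_i^s+A^ny_i^c+y_i^u\to y_i .$$
Openness gives $X_0\rightsquigarrow Y_0$.

**Ordered tuples.** By the above, some element of $\mathcal S$ permutes the entries of a given tuple, so a power of it fixes the tuple. The space of ordered tuples of distinct points is connected, since $d\ge2$. The argument $(\ast)$, applied to ordered tuples, concludes the proof. ∎

### B. Delivering a fixed fraction of each group

Fix nonempty open sets $O_1,\dots,O_k\subset M$.

**Proposition 3.** *There is $a>0$ such that, for every finite family of Borel sets $P_i$, some $\phi\in\mathcal S$ satisfies*
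$$m(P_i\cap\phi^{-1}(O_j))\ge a\,m(P_i)\qquad\text{for all }i,j.$$

The essential point is that $a$ does not depend on the sets $P_i$.

*Proof.* We may assume $m(P_i)>0$. Define
$$\Lambda_n:=\inf\{\|D\phi(x)\|:\ x\in M,\ \phi\in(\mathcal V')^n\}.$$
We distinguish two cases, in the spirit of the dichotomies of $C^1$ dynamics [7], [8].

**Case 1: $(\Lambda_n)$ is bounded.** We gather the crowd near a neutral fixed point and slice it there.

*Step 1: some $g\in\mathcal S$ has a fixed point $p$ where $Dg(p)$ has spectral radius one.*

Take $K>\max(1,\sup_n\Lambda_n)$. Since $\int|\det Df^n|\,dm=1$, we have $\|Df^n\|\ge1$ somewhere. The product of $M$ and $n$ copies of $\mathcal V'$ is connected. Hence some element of $(\mathcal V')^n$ has differential of norm in $[1,K]$ at some point $x_n$.

By Proposition 2 for $\mathcal V'$, openness and compactness of $M\times M$, any point can be sent to any other by a bounded number of elements of $\mathcal V'$. We thus obtain compositions $\gamma_n$ of at least $n$ elements of $\mathcal V'$ with
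$$\gamma_n(x_n)=x_n,\qquad K_1^{-1}\le\|D\gamma_n(x_n)\|\le K_1 ,$$
where $K_1$ does not depend on $n$.

In orthonormal bases and along a subsequence, $D\gamma_n(x_n)\to A_\infty\ne0$. Choose a matrix $L$ with $\|L-I\|\le\kappa/2$ and $\operatorname{tr}(A_\infty L)\ne0$. The spectral radius $\varrho_n$ of $D\gamma_n(x_n)L$ then has a positive limit, so $\varrho_n^{-1/n}\to1$.

For large $n$, precompose each of the first $n$ factors of $\gamma_n$ with an element of $\mathcal N$ fixing the corresponding point of the orbit. Give it the differential $\varrho_n^{-1/n}L$ for the first factor, and $\varrho_n^{-1/n}I$ for the others. The resulting $g\in\mathcal S$ fixes $p:=x_n$ with differential $\varrho_n^{-1}D\gamma_n(x_n)L$, as required.

Apply Lemma 1 to $g$. Here $E^u=0$ and $E^c\ne0$. By Property 1(ii), there is also $g_1\in\mathcal S$ equal to a contraction $\lambda A$, $\lambda<1$, on some $D_{R'}$.

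*Step 2: gathering the crowd.* Let $\mathcal R$ be the weak closure of $\{\phi\#m:\phi\in\mathcal S\}$. It is compact and invariant under $\mathcal S$. The upper semicontinuous function $\nu\mapsto\nu(\{p\})$ attains its maximum on $\mathcal R$ at some $\nu$.

Suppose that $\operatorname{supp}\nu$ contains a point $y\ne p$. Proposition 2 gives $\phi\in\mathcal S$ with $\phi(p)=p$ and $\phi(y)\in D_{R'}$. Every limit point of $(g_1^n\circ\phi)\#\nu$ has an atom at $p$ of mass at least $\nu(\phi^{-1}(D_{R'}))>\nu(\{p\})$, a contradiction.

Thus $\nu$ is the Dirac mass at $p$. In particular, some $\gamma\in\mathcal S$ sends at least half of each $P_i$ into $D_{R/2}$.

*Step 3: slicing.* Let $\ell$ be a nonzero linear form on $E^c$. For $J\in\mathbb N^*$ and $q\in\mathbb Z$, set
$$S_q:=\{z\in E^c:\ |z|\le R/2,\ q\le J\ell(z)\le q+\tfrac12\}.$$
These sets are compact, convex and disjoint, and finitely many are nonempty.

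Consider the restriction of $m$ to $P_i\cap\gamma^{-1}(D_{R/2})$. Its image under $x\mapsto\ell(\gamma(x)^c)$ is absolutely continuous on $\mathbb R$. Hence the proportion of this mass for which $\gamma(x)^c$ lies in some $S_q$ with $q\equiv j\pmod k$ tends to $1/(2k)$ as $J\to\infty$. Fix $J$ so that it exceeds $1/(3k)$ for all $i,j$.

Pick $z_q$ in each nonempty $S_q$. Proposition 2 gives $\gamma'\in\mathcal S$ with $\gamma'(z_q)\in O_j$ whenever $q\equiv j$. Take a vector field compactly supported in $E^c\cap D_R$ and equal to $z_q-z$ on each $S_q$. Its flow at a large time is a map $\psi$ sending each $S_q$ as close to $z_q$ as we wish.

Let $\phi_n$ be given by Lemma 1 for this $\psi$, with $n$ large in the sequence of item (iii). Then $\gamma'\circ\phi_n\circ\gamma$ satisfies the conclusion with $a=1/(6k)$.

**Case 2: $(\Lambda_n)$ is unbounded.** We show that a random control spreads the crowd and makes it forget its initial distribution. The use of the two-point motion, and of a negative power of the distance, comes from the theory of stochastic flows [5], [14].

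Fix distinct points $x_*,y_*$. Choose finitely many smooth fields $Y_l$ whose linear combinations realize every 1-jet at every point, and every pair of values at $(x_*,y_*)$. Let $\theta$ be uniformly distributed in a small ball $\Theta$ centred at $0$, and set $e_\theta:=\operatorname{Exp}\sum_l\theta_lY_l$.

If $\Theta$ is small, then for every unit tangent vector $\xi$ the map $\theta\mapsto De_\theta\,\xi\in TM$ is a submersion on $\overline\Theta$. By compactness, the law of $De_\theta\,\xi$ has a density bounded uniformly in $\xi$. It is supported on vectors of norm at most $2$.

Shrinking $\Theta$, choose an open neighbourhood $\mathcal V''$ of $f$ with $\mathcal V''\circ e_\theta\subset\mathcal V'$ for all $\theta\in\Theta$. Let $G$ be independent of $\theta$ and take each value of a countable dense subset of $\mathcal V''$ with positive probability. Let $\phi_n$ be the composition of $n$ independent copies of $G\circ e_\theta$.

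*Step 1: nearby agents separate.* Write $\phi_n=\psi\circ e_{\theta}$, where $\psi\in(\mathcal V')^n$ is independent of $\theta$. At each $y$ there is a unit vector $\xi_y$ such that $|D\psi(y)\xi'|\ge\Lambda_n|\langle\xi',\xi_y\rangle|$ for all $\xi'$. Integrating first in $\theta$, we get
$$\mathbb E\,|D\phi_n\,\xi|^{-1/2}\le C\Lambda_n^{-1/2}\qquad\text{for }|\xi|=1,$$
with $C$ independent of $n$. Fix $n_1$ for which the right-hand side is at most $1/4$.

Put $V(x,y):=\operatorname{dist}(x,y)^{-1/2}$. The ratio $V(\phi_{n_1}x,\phi_{n_1}y)/V(x,y)$ is bounded by a deterministic constant. When $(x,y)$ approaches the diagonal with limiting direction $\xi$, this ratio tends to $|D\phi_{n_1}\xi|^{-1/2}$. By dominated convergence and compactness, its expectation is at most $1/2$ near the diagonal. Therefore
$$\mathbb E\,V(\phi_{n_1}x,\phi_{n_1}y)\le\tfrac12V(x,y)+C.$$
Iterating, and using that $V$ is bounded below, we obtain

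$$\sup_n\mathbb E\,V(\phi_nx,\phi_ny)\le C\,V(x,y). \tag{4}$$

*Step 2: loss of memory.* The pair $(\phi_nx,\phi_ny)$ is a Feller Markov chain on the space of pairs of distinct points. The map $\theta\mapsto(e_\theta x_*,e_\theta y_*)$ is a submersion at $0$. Hence the transition probabilities from a neighbourhood $W$ of $(x_*,y_*)$ all dominate one nonzero measure $\varsigma$.

By Proposition 2 for $\mathcal V''$, the chain reaches $W$ with positive probability from every state. Every stationary probability thus dominates a positive multiple of $\varsigma$. So there is at most one, since the positive and negative parts of the difference of two would be stationary and mutually singular.

By (4), the Cesàro means of the laws of the chain are tight. From every initial pair, they therefore converge weakly to the same stationary probability. For a continuous $\varphi$ and an absolutely continuous $\mu\in\mathcal P(M)$,

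$$\mathbb E\Big(\int\varphi\circ\phi_n\,d(\mu-m)\Big)^2=\iint\mathbb E[\varphi(\phi_nx)\varphi(\phi_ny)]\,d(\mu-m)(x)\,d(\mu-m)(y). \tag{5}$$

The Cesàro means of the integrand converge boundedly to a constant, and $\mu-m$ has total mass zero. Hence the Cesàro means of (5) tend to zero.

*Step 3: choice of $a$.* Set $I(\nu):=\iint V\,d\nu\,d\nu$, with $V=+\infty$ on the diagonal. By (4), $C_1:=\sup_n\mathbb E\,I(\phi_n\#m)$ is finite. The set $\mathcal K:=\{I\le2C_1\}\subset\mathcal P(M)$ is compact, and its elements have no atoms. For each $n$, we have $\phi_n\#m\in\mathcal K$ with probability at least $1/2$.

Choose continuous functions $\varphi_j$, positive on $O_j$, with $0\le\varphi_j\le\mathbf 1_{O_j}$. For $\nu\in\mathcal K$, Proposition 2 gives $\gamma\in\mathcal S$ sending $k$ distinct points of $\operatorname{supp}\nu$ into $O_1,\dots,O_k$ respectively. By compactness, there are $a>0$ and a finite set $\Gamma\subset\mathcal S$ such that each $\nu\in\mathcal K$ admits $\gamma\in\Gamma$ with
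$$\int\varphi_j\circ\gamma\,d\nu>2a\qquad\text{for all }j .$$
These choices do not involve the $P_i$.

Let $m_i$ be the normalized restriction of $m$ to $P_i$. By Step 2, there is $n$ such that, with probability greater than $1/2$,
$$\Big|\int\varphi_j\circ\gamma\circ\phi_n\,d(m_i-m)\Big|<a\qquad\text{for all }i,\ j\text{ and }\gamma\in\Gamma .$$
Some realization satisfies both this and $\phi_n\#m\in\mathcal K$. With the corresponding $\gamma$, the map $\gamma\circ\phi_n$ has the required property. ∎

### C. From a fraction to the whole crowd

The next lemma uses the scale invariance of the Lipschitz constant. The idea that $C^1$-small perturbations at small scales can change volumes substantially also underlies the work of Avila and Bochi [4].

**Lemma 2.** *Let $\epsilon>0$ and let $I\subset(0,1)$ be compact. There is $\sigma>0$ such that, for each cube $Q\subset\mathbb R^d$ and each Borel set $E\subset Q$ with $|E|/|Q|\in I$, some smooth diffeomorphism $h$, compactly supported in $Q$, satisfies*
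$$\|Dh-\mathrm{Id}\|_\infty\le\epsilon,\qquad|h(E)|\ge|E|+\sigma|Q| .$$

*Proof.* By scaling, assume $Q=(0,1)^d$. Let $2\beta:=\min_{s\in I}s(1-s)$. Property 2(i) gives $Y$ with $\nabla\cdot Y=\mathbf 1_E-|E|$ and $\|\nabla Y\|_2\le C$. Then $\int_E\nabla\cdot Y\ge2\beta$.

Let $Y_\lambda$ be given by Property 2(ii). The gradients of $Y$ and $Y_\lambda$ agree almost everywhere on $\{Y=Y_\lambda\}$. By the Cauchy–Schwarz inequality, $\|\nabla Y-\nabla Y_\lambda\|_1\le C/\lambda$.

Fix $\lambda=\lambda(\beta,d)$ large. Extend $Y_\lambda$ by zero, shrink its support slightly by a homothety, and mollify. We obtain $Z\in C_c^\infty(Q;\mathbb R^d)$ with $\|\nabla Z\|_\infty\le C\lambda$ and $\int_E\nabla\cdot Z\ge\beta$.

For small $t\lambda$, the map $h:=\mathrm{id}+tZ$ is a diffeomorphism, and
$$|h(E)|=\int_E\det(\mathrm{Id}+t\nabla Z)\ge|E|+t\beta-Ct^2\lambda^2 .$$
Choose $t$ small, depending only on $\epsilon$, $\beta$ and $d$. ∎

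Call $a\in[0,1]$ *attainable* if, for every finite family of disjoint Borel sets $P_i$ and every choice of indices $j(i)$, some $\phi\in\mathcal S$ satisfies
$$m(P_i\cap\phi^{-1}(O_{j(i)}))\ge a\,m(P_i)\qquad\text{for all }i.$$

**Proposition 4.** *Every $a<1$ is attainable. Consequently, every Borel map $F:M\to M$ is a limit in measure of elements of $\mathcal S$.*

*Proof.* Let $a^*$ be the supremum of the attainable numbers. By Proposition 3, $a^*>0$. Suppose that $a^*<1$.

Fix a finite atlas whose charts extend to neighbourhoods of the closures of their domains. A *cube* is an open coordinate cube of side at most one. There is $\epsilon>0$ such that $h^{-1}\circ f\in\mathcal V$ whenever $h$ is supported in finitely many disjoint cubes and $\|Dh-\mathrm{Id}\|_\infty\le\epsilon$ in each of them. Let $\sigma$ be given by Lemma 2 for $\epsilon$ and $I=[a^*/2,a^*]$. Fix $0<\eta<\min(\sigma/5,a^*/4)$.

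Consider disjoint sets $P_i$ of positive volume, with indices $j(i)$, and put $\nu:=f\#m$. By regularity of $\nu$, there are finitely many pairwise disjoint cubes, grouped into unions $U_i$, such that
$$\nu(U_i\,\triangle\,f(P_i))\le\eta\,m(P_i).$$
Take the cubes so small that, on each of them, the normalized restrictions of $m$ and $\nu$ differ from normalized Lebesgue measure by at most $\eta$ on every set.

Now apply the attainability of $a^*-\eta$ **to the family of cubes**, assigning the index $j(i)$ to the cubes of $U_i$. This gives $\phi\in\mathcal S$. Each cube $Q\subset U_i$ then contains a set $E_Q\subset\phi^{-1}(O_{j(i)})$ with $|E_Q|=(a^*-2\eta)|Q|$.

Applying Lemma 2 in every cube, we obtain $h$ with $h^{-1}\circ f\in\mathcal V$ and
$$\nu(h(E_Q))\ge(a^*+\sigma-3\eta)\,\nu(Q).$$
The map $\phi':=\phi\circ h^{-1}\circ f$ belongs to $\mathcal S$, and
$$\begin{aligned}
m(P_i\cap\phi'^{-1}(O_{j(i)}))&=\nu\big(f(P_i)\cap h(\phi^{-1}(O_{j(i)}))\big)\\
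&\ge(a^*+\sigma-3\eta)\,\nu(U_i)-\eta\,m(P_i)\\
&\ge(a^*+\sigma-5\eta)\,m(P_i).
\end{aligned}\tag{6}$$
A number larger than $a^*$ is thus attainable, a contradiction. Hence $a^*=1$.

Given $F$ and $\varepsilon$, take for $(O_j)$ an open cover by sets of diameter at most $\varepsilon$. Partition $M$ into Borel sets $P_j\subset F^{-1}(O_j)$. For each $a<1$ we obtain $\phi\in\mathcal S$ with
$$\int\operatorname{dist}(\phi,F)\,dm\le\varepsilon+(1-a)\operatorname{diam}M .\qquad∎$$

*Proof of Theorem 1.* Assume (a) and fix $\delta$. With the notation of Proposition 1, let $\mathcal V:=\Phi^v_\tau\circ\mathcal N_r$, where $r:=\min(r_0,\delta/C_0)$. Concatenating controls, each element of $\mathcal S$ equals $\Phi^{v+u}_{n\tau}$ for some $n$ and some $u\in\mathcal U_\delta$. Propositions 2 and 4 now give (c) and (e).

Clearly (c) implies (b). Also (e) implies (d). Indeed, $\mu^0$ has no atoms, so $\mu^1=F\#\mu^0$ for some Borel map $F$. Convergence in $m$-measure implies convergence in $\mu^0$-measure, and we conclude by (3).

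Finally, suppose that (a) fails, so that $\Phi^v_{t_0}(\overline U)\subset U$ for some $t_0>0$ and some open $U\ne\emptyset,M$. The compact set $K:=\bigcap_{n\ge0}\Phi^v_{nt_0}(\overline U)\subset U$ satisfies $\Phi^v_{t_0}(K)=K$. For small $|s|$, the set $\Phi^v_s(K)$ lies in $U$ and is invariant under $\Phi^v_{t_0}$, so it lies in $K$. Thus $K$ is invariant under the flow.

Choose a closed ball $B$ disjoint from $K$. For large $n$, the open set $U':=\Phi^v_{nt_0}(U)$ satisfies
$$\Phi^v_{t_0}(\overline{U'})\subset U',\qquad\Phi^v_s(\overline{U'})\cap B=\emptyset\quad\text{for }0\le s\le t_0 .$$
By Gronwall's lemma, both properties persist for all $u\in\mathcal U_\delta$ when $\delta$ is small. No controlled trajectory from $U'$ then ever meets $B$. So (b) and (d) both fail. ∎

## IV. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* The complement of $\Omega$ is invariant under every controlled flow. If it has positive volume, a density carried by it cannot approach a Dirac mass in $\omega$. Then (d) fails, and hence so does (e).

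Assume now that $m(\Omega)=1$. We prove (e), which implies (d). Fix $\delta$, and let $\mathcal S$ now denote the semigroup of all maps $\Phi_T^{v+u}$ with $u\in\mathcal U_\delta$. The proof of Proposition 1, with $\vartheta=t/\tau$, gives the following local statement.

(L) Let $\omega_1\subset\subset\omega$, and let $\tau>0$ satisfy $\Phi^v_t(\overline{\omega_1})\subset\omega$ for $0\le t\le\tau$. Then $\Phi^v_\tau\circ h\in\mathcal S$ for every $h$ supported in $\omega_1$ and close enough to the identity in $C^1$.

**Step 1: Proposition 3 holds for $\mathcal S$.** Among the volume-preserving elements of $\mathcal S$, choose a countable subset that is dense for uniform convergence. Let $\phi_n$ be the composition of $n$ independent draws from a law charging each of its elements.

The Markov operator $\Pi$ of the two-point motion is a convex combination of unitary operators on $L^2(m\otimes m)$. If $\Pi H=H$, strict convexity shows that each of them fixes $H$. By density, $H$ is invariant under the group generated by the volume-preserving elements of $\mathcal S$.

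This group contains every $\Phi_t^v$. By (L) and conjugation, it contains the flows of all divergence-free fields compactly supported in some $\Phi^v_t(\omega)$. As $d\ge2$, such fields move two distinct points of $\Omega$ independently and in all directions. So the distributional gradient of $H$ vanishes on the set of pairs of distinct points of $\Omega$. This set has full measure, and it is connected because $\Omega$ is. Hence $H$ is constant.

By the mean ergodic theorem, the Cesàro means of (5) tend to zero for $\varphi=\mathbf 1_{O_j}$ and $\mu=m_i$. Since $\phi_n\#m=m$, Proposition 3 follows with $a=\frac12\min_jm(O_j)$.

**Step 2: increasing the fraction.** Take open sets $\omega_0\subset\subset\omega_1\subset\subset\omega$. Choose $\tau$ as in (L), and so small that $\Phi^v_t(\omega_0)\subset\omega_1$ for $0\le t\le\tau$. Put $f:=\Phi^v_\tau$ and $\Omega_0:=\bigcup_t\Phi^v_t(\omega_0)$.

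Define attainable numbers using only sets $P_i\subset\Omega_0$. Their supremum $a^*$ is positive by Step 1. Suppose $a^*<1$, and choose $\epsilon,\sigma,\eta$ as in Proposition 4, with $\epsilon$ now given by (L).

By Poincaré recurrence, the open sets $f^{-n}(\omega_1\cap\Omega_0)$, $n\ge0$, cover almost all of $\Omega_0$. Hence we can approximate the $P_i$, up to volume $\eta\,m(P_i)$, by unions of finitely many pairwise disjoint sets $f^{-n_Q}(Q)$, where the $Q\subset\omega_1\cap\Omega_0$ are small cubes.

Take $N>\max n_Q$. Apply the attainability of $a^*-\eta$ to the disjoint sets $f^{N-n_Q}(Q)$, and call the resulting map $\phi$. In each $Q$, choose a set $E_Q$ of relative Lebesgue measure $a^*-2\eta$ that $\phi\circ f^{N-n_Q}$ sends into the assigned target. Let $h_n$ be obtained by applying Lemma 2 in the cubes with $n_Q=n$. By (L),
$$\phi':=\phi\circ(f\circ h_{N-1}^{-1})\circ\dots\circ(f\circ h_0^{-1})\in\mathcal S .$$
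By disjointness, the agents starting in $f^{-n_Q}(Q)$ are perturbed only at step $n_Q$. Since $f$ preserves $m$, the computation (6) applies and shows that $a^*+\sigma-5\eta$ is attainable. This is a contradiction, so $a^*=1$.

As $\omega_0$ increases to $\omega$, we have $m(\Omega_0)\to1$. The last paragraph of the proof of Proposition 4 then gives (e). ∎

*Proof of Theorem 3.* Set $c:=\min(r_0,1/C_0)$, $r:=c\delta$ and $\mathcal V:=\Phi^v_\tau\circ\mathcal N_r$. We claim that, for each $g\in\mathcal V$ and $\nu\in\mathcal P(M)$, some $u\in\mathcal U_\delta$ steers (2) exactly from $\nu$ to $g\#\nu$ in time $\tau$.

Consider the curves $\mu:[0,\tau]\to\mathcal P(M)$ that are Lipschitz for $W_1$ with constant $\|v\|_\infty+r+\delta$. They form a compact convex set. Given such a curve, apply Proposition 1 with $e(t)=w[\mu(t)]$, and form the new curve $t\mapsto\Phi^{v+e+u}_t\#\nu$. This defines a continuous map of the set into itself. By Schauder's theorem it has a fixed point, which solves (2) and ends at $g\#\nu$.

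By concatenation, (2) can be steered from $\mu^0$ to $\phi\#\mu^0$ for every composition $\phi$ of elements of $\mathcal V$. Proposition 4 and (3) conclude the proof. ∎

*Remark 2.* The order $\delta$ of the bound on $w$ cannot be improved. On $M=(\mathbb R/2\pi\mathbb Z)^d$, take $v=0$, $\omega=M$ and
$$w[\mu](x)=3\delta\,e_1\int\sin(y_1-x_1)\,d\mu(y).$$
As long as the width $\ell$ of the support in the first coordinate is below $\pi$, it satisfies $\dot\ell\le2\delta-3\delta\sin\ell$. A crowd with $\ell(0)<\pi/2$ keeps $\ell\le\pi/2$, and so it cannot approach the uniform distribution.

## V. Example of an obstruction for more regular controls

We prove Theorem 4 by the classical bounded distortion argument along unstable curves (see e.g. [22]).

Let $v$ generate the suspension flow of the automorphism $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ of the two-torus. The manifold has a smooth frame $(Y_1,Y_2,Y_3)$, with $Y_2=v$, in which
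$$D\Phi^v_t=\operatorname{diag}(e^{\lambda t},1,e^{-\lambda t}),\qquad\lambda>0 .$$
We declare this frame orthonormal. Then $v$ and $Y_1$ are divergence-free, and Conditions 1 and 2 hold with $\omega=M$.

Choose $t_1$ with $e^{\lambda t_1}=4$. Let $u$ be as in Theorem 4, and let $g$ be the flow map of $v+u$ over an interval $[nt_1,(n+1)t_1]$. The matrix $A(x)$ of $Dg(x)$ in the frame is $O(\delta)$-close to $\operatorname{diag}(4,1,1/4)$. Its Hölder seminorm satisfies $[A]_\alpha\le C$. From now on, constants $C$ may depend on $\alpha$ and $R$.

Consider a curve $\gamma$, defined on an interval of length at least one, whose velocity in the frame is $(1,\zeta(s))$ with $|\zeta|\le1$. Equip the interval with a positive probability density $p$, and write
$$A(\gamma(s))\,(1,\zeta(s))=J(s)\,(1,\tilde\zeta(s)).$$
Fix $\delta$ small, independently of $\alpha$ and $R$. Then $J\ge2$ and $|\tilde\zeta|\le1$. Moreover $\tilde\zeta$ and $\log J$ are Lipschitz functions of $(A,\zeta)$, and $\tilde\zeta$ is $1$-Lipschitz in $\zeta$.

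In the parameter $\tilde s=\int J\,ds$, the curve $g\circ\gamma$ is of the same type, with density $\tilde p=p/J$. Since parameter distances are at least doubled,
$$[\tilde\zeta]_\alpha\le2^{-\alpha}([\zeta]_\alpha+C),\qquad[\log\tilde p]_\alpha\le2^{-\alpha}([\log p]_\alpha+C[\zeta]_\alpha+C).$$
Start from a unit segment of an orbit of $Y_1$, with $p=1$. Both seminorms then remain bounded at all times $nt_1$.

There is $s_0\in(0,\frac12]$ such that all curves of this type satisfy $\operatorname{dist}(\gamma(s),\gamma(s'))\ge|s-s'|/2$ for $|s-s'|\le2s_0$. Cut the parameter interval into pieces of length between $s_0$ and $2s_0$. On each piece, the density is comparable to its mean, and the preimage of a ball of radius $\rho$ has diameter at most $4\rho$. The transported measure therefore gives mass at most $C\rho$ to every such ball.

Since $Y_1$ preserves $m$, the measure $m$ is an average of uniform measures on unit segments of its orbits. Hence
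$$\mu(T)(B(y,\rho))\le C\rho\qquad\text{for all }y\text{ and }\rho$$
when $T=nt_1$. The bound extends to all $T$, because flow maps over times at most $t_1$ are uniformly bi-Lipschitz. Taking $\rho=1/(2C)$, we find that $\mu(T)$ is at distance at least $1/(4C)$ from every Dirac mass. ∎

## VI. Conclusion

On a closed manifold of dimension at least two, with a smooth drift and under the geometrical condition, small localized Lipschitz controls approximately steer a whole crowd exactly when they steer one agent. This fails in general for controls that are small in $C^{1,\alpha}$.

Our proof uses compactness and gives no estimate of the control time in terms of $\delta$ and $\varepsilon$. We also leave open which interactions stronger than the control preserve controllability.
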